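# On the Particle Complexity of Gradient Flows for Sparse Deconvolution: Matching Tower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse deconvolution is a convex problem over measures that can be attacked by a gradient flow on the weights and positions of many particles. Chizat and Bach proved that the many-particle limit of this flow can only converge to a global minimizer, and called for quantitative versions. We show that no version with elementary bounds exists. On the 1-torus, with a cubic B-spline filter, we construct problems with $2n$ separated, non-degenerate spikes whose parameters are all of size $2^{\pm O(n)}$. Started from uniformly spread particles of weight zero, the many-particle flow converges to the global minimizer. Yet the time and the number of particles needed to reach an accuracy $2^{-\Theta(n)}$ are towers of exponentials of height $\Theta(n)$. On the same problems, the 2-homogeneous parameterization with a small initialization needs $2^{2^{\Theta(n^2)}}$ particles, and a fixed grid needs only $2^{O(n)}$. A second construction has polynomial parameters and gives an open set of signals on which closing one percent of the optimality gap already requires a tower.

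## 1 Introduction

Given a filter $\psi$ and a signal $y$ on the torus $\Theta=\mathbb R/\mathbb Z$, sparse deconvolution looks for a signed measure that solves

$$J^*=\min_{\nu\in\mathcal M(\Theta)}J(\nu),\qquad J(\nu):=\tfrac12\|y-\psi*\nu\|^2+|\nu|(\Theta).\tag{1}$$

Writing $\nu$ as a mixture of $m$ particles leads to three methods:

- move both weights and positions, which is the *partially 1-homogeneous* flow that Chizat and Bach [1] apply to (1);
- do the same with each weight written as a squared radius, which gives the *2-homogeneous* flow of [1];
- freeze the positions on a grid, which leaves a convex problem.

The theorems of [1] give the first two methods the same guarantee: if the many-particle flow converges from a suitable initialization, its limit is optimal. In the experiments of [1, Sec. 4.3], slightly more particles than spikes suffice, and the fixed grid does far worse. We ask how much of this behavior can be turned into a theorem.

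### 1.1 Review of previous work

**Qualitative guarantees.** The results of [1] were extended to ReLU networks in [3] and to further shallow models in [4]. These works assume some form of convergence of the flow, and they bound neither time nor width.

**Quantitative guarantees.** For non-degenerate sparse problems, Chizat [2] obtains global rates for the 2-homogeneous method, with step sizes and initialization tuned to the problem. Local rates for non-sparse targets are proved in [5]. Polynomial global rates hold if particles may be created and deleted [6].

**Lower bounds.** Du et al. [7] chain saddle points so that each plateau lengthens the next by a constant factor, which gives exponential time; see also [8]. A chain of delays also underlies the doubly exponential bound of [9] for policy gradient. We borrow this chaining idea. Exponential width requirements in mean-field models are the subject of [10]. We know of no published non-elementary lower bound for the flows of [1].

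### 1.2 Organization of the paper and summary of contributions

Let $\mathrm{Tow}(0)=1$, $\mathrm{Tow}(j+1)=2^{\mathrm{Tow}(j)}$ and $\mathrm{Tow}(x)=\mathrm{Tow}(\lfloor x\rfloor)$. Section 2 defines the flows, Section 3 states the results, and Section 4 describes the examples. Proofs are in the appendices.

- Theorem 3.1 gives problems with $2n$ spikes on which both many-particle flows converge to the minimizer. Starting from a regular grid, the cost of reaching an accuracy $2^{-\Theta(n)}$ is as follows.

| Method | Particles | Time |
|---|---|---|
| partially 1-homogeneous, zero initial weights | $\mathrm{Tow}(\Theta(n))$ | $\mathrm{Tow}(\Theta(n))$ |
| 2-homogeneous, small initial weights | $2^{2^{\Theta(n^2)}}$ | $2^{\Theta(n^2)}$ |
| fixed grid | $2^{O(n)}$ | $2^{O(n)}$ |

- Theorem 3.2 gives the tower lower bound on a ball of signals, with all parameters polynomial in $n$.

Thus the two parallel theorems of [1] describe methods whose costs on the same problem differ by a non-elementary amount.

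These are worst-case results for continuous-time flows with the metrics of [1]. The filter width and the signal are chosen together, and the signal is only slightly above the level at which the minimizer becomes zero.

**Notation.** $\|\cdot\|$ is the $L^2$ norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A dot is a time derivative and a prime is a space derivative.

## 2 Particle gradient flows

### 2.1 Main problem

Let $B$ be the cubic B-spline, the fourfold convolution of $\mathbf 1_{[-1/2,1/2]}$, and let $K=B*B$. Throughout, the filter is $\psi(\theta)=h^{-1/2}B(\theta/h)$, periodized, where $h$ is a small width.

The *certificate* of $\nu$ is $\eta_\nu=\psi*(y-\psi*\nu)$. A measure $\nu^*$ minimizes $J$ if and only if its certificate $\eta^*$ satisfies $|\eta^*|\le1$ and $\int\eta^*d\nu^*=|\nu^*|(\Theta)$; see [11]. Expanding the square then gives

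$$J(\nu)-J^*=\tfrac12\|\psi*(\nu-\nu^*)\|^2+\Big(|\nu|(\Theta)-\int\eta^*d\nu\Big),\tag{2}$$

and the bracket is nonnegative.

### 2.2 The flows and their initialization

Let $\rho$ be a probability measure on $\Theta$. The particle with *label* $\xi$ has weight $w$ and position $\theta$, with $\theta(0)=\xi$. Set $\nu_t=\int w\,\delta_\theta\,d\rho(\xi)$ and $\eta_t=\eta_{\nu_t}$. The two flows are

$$\dot w\in\eta_t(\theta)-\partial|w|,\qquad\dot\theta=w\,\eta_t'(\theta),\qquad w(0)=0,\tag{P}$$

$$\dot w=4w(\eta_t(\theta)-1),\qquad\dot\theta=(2\pi)^{-2}\eta_t'(\theta),\qquad w(0)=h^2.\tag{H}$$

Flow (P) is that of [1, Sec. 4.1], with the initialization recommended there. Flow (H) is that of [1, Thm. 3.3] on $\mathbb R^2$, where the point with polar coordinates $(r,2\pi\theta)$ has weight $w=r^2$. It starts on the circle of radius $h$. It produces only nonnegative measures, which suffices for our examples. The *fixed-grid flow* is (P) with $\dot\theta=0$.

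Both flows are well defined for all times, and $\frac12\|y-\psi*\nu_t\|^2+\int|w|\,d\rho$ is nonincreasing [1, Props. 2.3 and 2.5, App. B and D.2].

If $\rho$ is the empirical measure of $m$ distinct points, we say that it *has $m$ particles*. The uniform measure corresponds to the many-particle limit. Our lower bounds need only a weak condition on $\rho$.

**Definition 2.1 (Spread initialization).** The measure $\rho$ is *$A$-spread* if every closed arc of length $\ell$ that contains two points of its support has measure at most $A\ell^{1/4}$.

**Lemma 2.2.** *The uniform measure and all regular grids are 2-spread. For any $m$, the empirical measure of $m$ independent uniform points is $A$-spread with probability at least $1-6/A^2$.*

### 2.3 Rescaled variables

We use the coordinate $x=\theta/h$ and identify $y$ with the function $Y$ such that $y(\theta)=h^{-1/2}Y(\theta/h)$. This preserves $L^2$ norms and turns the filter into $B$. Given a unit of mass $\sigma>0$, let

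$$z=\frac w\sigma,\qquad\hat\nu_t=\frac{\nu_t}\sigma,\qquad f_t=B*\hat\nu_t,\qquad u=\frac{B*Y-1}\sigma,\qquad\Gamma(t)=\frac{J(\nu_t)-J^*}{\sigma^2}.$$

The particles are driven by the field

$$e_t:=\frac{\eta_t-1}\sigma=u-B*f_t=u-K*\hat\nu_t.$$

We write $\hat\nu^*,f^*,e^*$ for the corresponding objects at a minimizer.

## 3 Slow convergence to global minimizers

### 3.1 General idea

Suppose that $u$ is a positive valley whose sides carry a sequence of steep cliffs. Particles climb away from the bottom. They pass the cliffs on the way out and can never come back.

Consider the region enclosed by one cliff. As long as it carries little mass, the field inside the next cliff is almost $u$, so particles keep leaving. After time $T$, the fraction that remains there is at most $e^{-T}$. In (P), weights grow at most linearly, so these survivors need a time of order $e^T$ to build any noticeable mass. During that wait, the next region is emptied further. Each cliff thus adds one exponential.

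In (H), weights grow exponentially, and each cliff only multiplies the waiting time.

### 3.2 Main results

**Theorem 3.1 (Matching bounds).** *For every large $n$ there are $h=2^{-\Theta(n)}$, $\varepsilon=2^{-\Theta(n)}$ and $y$ with $\|y\|\le C\sqrt n$ such that the following holds. Problem (1) has a unique minimizer $\nu^*$. It consists of $2n$ positive spikes, of mass at least $2^{-Cn}$ and at least $3h$ apart, and its certificate satisfies*

$$-\tfrac14\le\eta^*(\theta)\le1-2^{-Cn}\operatorname{dist}(\theta,\operatorname{spt}\nu^*)^2.$$

*(i) (Convergence.) If $\rho$ is uniform, then both (P) and (H) satisfy $J(\nu_t)\to J^*$ and $\nu_t\to\nu^*$ weakly.*

*(ii) (Lower bounds.) Let $\rho$ be $n$-spread. For (P), $J(\nu_t)-J^*>\varepsilon$ for all $t\le\mathrm{Tow}(cn)$. If $\rho$ has at most $\mathrm{Tow}(cn)$ particles, this inequality holds for all $t\ge0$. The same is true of (H), with time $2^{cn^2}$ and $2^{2^{cn^2}}$ particles.*

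*(iii) (Upper bounds.) Let $\rho$ be uniform, or a regular grid with at least $\mathrm{Tow}(Cn)$ particles. Then (P) reaches $J(\nu_t)-J^*\le\varepsilon$ by time $\mathrm{Tow}(Cn)$. The same is true of (H), with $2^{2^{Cn^2}}$ particles and time $2^{Cn^2}$.*

*(iv) (Fixed grid.) On a regular grid with $m\ge2^{Cn}$ points, the fixed-grid flow reaches accuracy $\varepsilon$ by time $m^2$.*

By (i), the hypothesis and the conclusion of [1, Prop. 4.1] both hold for these problems. By (ii), that proposition has no quantitative version bounded by a tower of fixed height in $1/\varepsilon$, $1/h$, $\|y\|$, the number of spikes and the non-degeneracy constants above.

The next result shows that the tower does not depend on exponentially small parameters or on an exceptional signal. It makes no claim about convergence.

**Theorem 3.2 (Polynomial parameters).** *Let $n$ be large and $h=n^{-48}$. There is a signal $y_n$ with $\|y_n\|\le C\sqrt n$ whose unique minimizer has $2n+1$ positive spikes, and such that every $y$ with $\|y-y_n\|\le n^{-30}$ has the following properties.*

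*The initial gap satisfies $J(0)-J^*\ge n^{-36}$. For every $n$-spread $\rho$, flow (P) satisfies*

$$J(\nu_t)-J^*\ge0.99\,\big(J(0)-J^*\big)$$

*for all $t\le\mathrm{Tow}(n/10^4)$, and for all $t\ge0$ if $\rho$ has at most $\mathrm{Tow}(n/10^4)$ particles. In contrast, on a regular grid with $m\ge n^C$ points, the fixed-grid flow closes 99% of the initial gap by time $m^2$.*

### 3.3 A criterion for slow convergence

Both lower bounds come from one statement.

**Assumptions 3.3.** The number $N$ exceeds a large absolute constant, $\sigma\le N^{-2}$ and $h=\sigma N^{-10}$. There are $N\ge b_1>\dots>b_{k+1}\ge1$ with $k\ge1$ and $b_j-b_{j+1}\ge4$. With $I_j=(-b_j,b_j)$:

(i) *(small signal)* $\|f^*\|\le N$, and $B*Y\ge-1/2$ everywhere;

(ii) *(valley)* $2/N\le u\le N$ on $I_1$. On the *core* $[-N^{-2},N^{-2}]$, one has $u''\ge2/N$ and $|u'|\le1/(4N)$. On the rest of $I_1$, one has $\operatorname{sign}(x)\,u'(x)\ge2N^{-3}$;

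(iii) *(cliffs)* $\pm u'(\pm b_j)\ge4\|f^*\|+3$ for all $j$.

Call the flow *starved* at time $t$ if the restriction of $\hat\nu_t$ to $I_{k+1}$ has mass at most $N^{-4}$ or is a single Dirac mass.

**Proposition 3.4 (Cascade).** *Under Assumptions 3.3, let $\rho$ be $N$-spread.*

- *Flow (P) is starved for $t\le\mathrm{Tow}(k)$, and for all $t$ if $\rho$ has at most $\mathrm{Tow}(k)$ particles.*
- *Flow (H) is starved for $t\le N^k$, and for all $t$ if $\rho$ has at most $\exp(N^k)$ particles.*

## 4 Case studies

We choose the minimizer and its certificate first, and derive the signal from them.

**Lemma 4.1 (Prescribing the solution).** *Let $R\ge1$ be an integer with $2R+22<1/h$. Let $g\ge0$ be smooth on $\mathbb R$, and let $\hat\nu^*\ge0$ be supported in $S=\{g=0\}\cap[-R,R]$. Suppose that $\sigma R^4\|g\|_{C^4}\le c_0$, a small absolute constant. Then there is a signal $Y$ such that:*

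- *$\sigma\hat\nu^*$ minimizes $J$, and $\|Y\|\le C\sqrt R+\sigma\|f^*\|$;*
- *$B*Y\ge\eta^*\ge-1/4$, and $\eta^*=1$ exactly on $S$;*
- *$\eta^*\le1-\sigma g$ on $[-R-7,R+7]$, and $\eta^*\le1/4$ elsewhere;*
- *$e^*=-g$ and $u=K*\hat\nu^*-g$ on $[-R,R]$.*

To make cliffs, fix a smooth bump $0\le\zeta\le1$ supported in $(0,1)$ and equal to $1$ near $1/2$. Fix also a smooth nondecreasing step $\beta$ with values in $[0,1]$, constant outside a bounded interval, with $\beta'(0)=1$. For $\Lambda\ge1$, the function $\chi_\Lambda(x)=\zeta(x)\,\beta(\Lambda(\frac12-x))$ satisfies

$$0\le\chi_\Lambda\le1,\qquad\chi_\Lambda'\le C,\qquad\chi_\Lambda'(\tfrac12)=-\Lambda,\qquad\|\chi_\Lambda\|_{C^4}\le C\Lambda^4.\tag{3}$$

### 4.1 Geometric amplitudes

Let $M$ be a large absolute constant, and take $N=M^{n+1}$, $\sigma=N^{-5}$, $h=N^{-15}$ and $R=3n+1$. For $1\le|j|\le n$, let

$$x_j=3j,\qquad a_j=M^{|j|},\qquad S_j=M^{|j|+1/2}.$$

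Fix a smooth even function $\omega$, nondecreasing on $\mathbb R_+$, with $\omega(s)=s^2/2$ on $[-1,1]$ and $\omega(s)=1$ for $|s|\ge3$. Set

$$\hat\nu^*=\sum_{1\le|j|\le n}a_j\delta_{x_j},\qquad g(x)=\prod_{1\le|j|\le n}\omega\big(S_j(x-x_j)\big)+\sum_{j=1}^{n-1}\chi_N(|x|-3j-1).$$

This is the example of Theorem 3.1, with $\varepsilon=\sigma^2$. The narrow well around $x_j$ is too weak to stop particles at first, because the larger neighboring spike hides it. It becomes a permanent trap once the larger spikes have been fitted. This is what yields convergence.

### 4.2 Comparable amplitudes

Take $N=n^3$, $\sigma=n^{-18}$, $h=n^{-48}$ and $R=n$. Set

$$\hat\nu^*=\sum_{|i|\le n}\Big(1+\frac{i^2}{n^2}\Big)\delta_i,\qquad g(x)=n^{-3}\Big(\sin^2(\pi x)+\sum_{i=2}^{n-1}\chi_{n^4}(|x|-i)\Big).$$

This is the signal $y_n$ of Theorem 3.2.

## 5 Conclusion

The partially 1-homogeneous guarantee of [1] admits no elementary rate, even in dimension one and even when the flow converges to a sparse non-degenerate minimizer. The separation property used in [1] guarantees that every region keeps some particles, but their fraction can become tower-small.

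Our upper bounds concern only the examples of Section 4.1. We leave open whether a tower is the worst case among convergent problems, and whether it occurs for the Dirichlet filter or for sigmoid networks.

## References

[1] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018. arXiv:1805.09545.

[2] L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022.

[3] S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.

[4] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[5] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

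[6] Y. De Castro, S. Gadat, C. Marteau. Fast Spawn&Prune (FS&P): Global convergence of stochastic conic particle gradient descent via birth/death process. arXiv:2605.19784.

[7] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

[8] S. Zuo. Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513.

[9] G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. COLT, 2021.

[10] Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.

[11] V. Duval, G. Peyré. Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 2015.

[12] C. de Boor. *A Practical Guide to Splines*. Springer, 2001.

---

## A Introductory facts

### A.1 B-splines

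We use the following standard facts [12]. The functions $B$ and $K$ are even, of class $C^2$, take values in $[0,1]$, and are supported in $[-2,2]$ and $[-4,4]$ respectively. Their derivatives are finite differences of lower-order splines, so

$$\|B^{(i)}\|\le2^i,\qquad\|K^{(i)}\|_\infty\le2^i\qquad(i=0,1,2).\tag{4}$$

One has $B\ge1/6$ on $[-1,1]$ and $K'<0$ on $(0,4)$. For $x\in[2,4]$, the formula $7!\,K(x)=(4-x)^7-8(3-x)_+^7$ shows that $K''>0$ on $[2,4)$. The integer translates of $B$ are linearly independent, and

$$\sum_{i\in\mathbb Z}B(x-i)=\sum_{i\in\mathbb Z}K(x-i)=1,\qquad\sum_{i\in\mathbb Z}i^2K(x-i)=x^2+\tfrac23.\tag{5}$$

### A.2 Proof of Lemma 2.2

The uniform case is immediate. Suppose that an arc of length $\ell$ contains $p\ge2$ of the $m$ points. For a grid, $p/m\le2(p-1)/m\le2\ell$.

For random points, let $\mathcal E=m^{-2}\sum_{i\ne j}\operatorname{dist}(\xi_i,\xi_j)^{-1/2}$. The arc contains at least $p^2/2$ ordered pairs, so $p/m\le(2\mathcal E)^{1/2}\ell^{1/4}$. Since $\mathbb E\,\mathcal E\le2\sqrt2$, Markov's inequality concludes the proof. ∎

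### A.3 The fixed grid

**Lemma A.1.** *On a regular grid with $m$ points, the fixed-grid flow satisfies $J(\nu_t)-J^*\le(1+\|y\|)^4/(h^2m)$ at $t=m^2$.*

*Proof.* Since $J^*\le J(0)$, we have $|\nu^*|(\Theta)\le\|y\|^2/2$ and $\|y-\psi*\nu^*\|\le\|y\|$. Push $\nu^*$ to the nearest grid points to obtain $\bar\nu$. As $\|\psi'\|\le2/h$,

$$\|\psi*(\bar\nu-\nu^*)\|\le\Delta:=\frac{\|y\|^2}{2hm},\qquad\text{so}\qquad J(\bar\nu)-J^*\le\|y\|\Delta+\frac{\Delta^2}2.$$

The weights follow the gradient flow of a convex function for the squared norm $\frac1m\sum w_i^2$. The weights of $\bar\nu$ have squared norm at most $m\|y\|^4/4$. The usual bound for convex flows gives $J(\nu_t)-J(\bar\nu)\le m\|y\|^4/(8t)$. Adding the two estimates proves the claim. ∎

## B The cascade

Assumptions 3.3 hold throughout this appendix.

### B.1 Bounds that hold for all times

For (H), we rescale time by writing $t$ for $4\sigma$ times the original time. This convention also applies in Appendix D.

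**Lemma B.1.** *All weights remain nonnegative, $\Gamma$ is nonincreasing, and $2\Gamma(0)\le(\|f^*\|+1)^2$. A particle that is outside $I_j$ at some time is outside $I_j$ at all later times.*

*Proof.* For (P), identity (2) gives $2\Gamma(0)=\|f^*\|^2$. For (H), the initial mass is $z_0=h^2/\sigma=\sigma N^{-20}$, and (2) gives

$$2\Gamma(0)\le(\|f^*\|+z_0)^2+4N^{-20}\le(\|f^*\|+1)^2.$$

The energy of Section 2.2 is nonincreasing and dominates $J(\nu_t)$. By (2), it follows that $\|f_t\|\le2\|f^*\|+1$ for all $t$. Hence

$$\eta_t=B*Y-\sigma B*f_t\ge-\tfrac12-\sigma(2N+1)\ge-1.$$

No weight can therefore become negative in (P), and this is obvious in (H). The energy then equals $J(\nu_t)$, so $\Gamma$ is nonincreasing.

By (4), $|B'*f_t|\le4\|f^*\|+2$, so $\pm e_t'(\pm b_j)\ge1$. The functions $e_t$ are bounded in $C^2$ uniformly in $t$, so this sign persists on fixed neighborhoods of $\pm b_j$. A particle's velocity is a nonnegative multiple of $e_t'$. It thus cannot enter $I_j$ through either endpoint. ∎

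The equations of motion now read as follows, with $\gamma\ge N^{20}$ in both cases:

$$\text{(P):}\quad\dot z=e_t(x)\ \text{ if }z>0,\quad\dot z=e_t(x)_+\ \text{ if }z=0,\qquad\dot x=\gamma z\,e_t'(x),\qquad\gamma=(\sigma/h)^2;$$

$$\text{(H):}\quad\dot z=z\,e_t(x),\qquad\dot x=\gamma\,e_t'(x),\qquad\gamma=(4\pi h)^{-2}.$$

Since $K\ge0$, we have $e_t\le u\le N$ on $I_1$. A particle that lies in $I_1$ at time $t$ has always been there, so

$$z(t)\le Nt\ \text{ in (P)},\qquad z(t)\le z_0e^{Nt}\ \text{ in (H)}.\tag{6}$$

### B.2 One step of the cascade

Let $T_1=N^{-5}$ for (P) and $T_1=1/N$ for (H).

**Lemma B.2 (Sweeping).** *Let $j\le k$ and $T\ge T_1$, and suppose that $\hat\nu_t(I_j)\le N^{-4}$ for all $t\le T$. Then the labels of the particles in $I_{j+1}$ at time $T$ lie in an arc of length at most $\exp(-\gamma T^2/(16N^2))$ for (P), and at most $\exp(-\gamma T/(2N))$ for (H).*

*Proof.* Mass outside $I_j$ does not affect $e_t$ on $I_{j+1}$, because $b_j-b_{j+1}\ge4$. By (4), $e_t$ and its first two derivatives are within $4N^{-4}$ of those of $u$ on $I_{j+1}$. For $t\le T$, this gives:

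- $e_t\ge1/N$ on $I_{j+1}$;
- $e_t''\ge1/N$ and $|e_t'|\le1/(2N)$ on the core;
- $\operatorname{sign}(x)\,e_t'(x)\ge N^{-3}$ on the rest of $I_{j+1}$.

Consider a particle in $I_{j+1}$ at time $T$. It has been in $I_{j+1}$ since time $0$. In (P), it satisfies $\dot z=e_t(x)$ and $z\ge t/N$.

We claim that it stays in the core during $[0,T/2]$. Otherwise $|x|$ increases throughout $[T/2,T]$. Its total increase is at least $\frac38\gamma T^2N^{-4}$ in (P) and at least $\frac12\gamma TN^{-3}$ in (H). Both quantities exceed $N\ge b_1$, a contradiction.

Now take two such particles, and let $d=x^{(1)}-x^{(2)}$ with $d(0)>0$. In (H), $\dot d\ge\gamma d/N$ on $[0,T/2]$.

In (P), let $\bar d(t)=\max_{s\le t}|d(s)|$. The bound on $e_t'$ gives $|z^{(1)}-z^{(2)}|\le t\bar d/(2N)$. As long as $d\ge\bar d/2$,

$$\begin{aligned}\dot d&=\gamma z^{(1)}\big(e_t'(x^{(1)})-e_t'(x^{(2)})\big)+\gamma\big(z^{(1)}-z^{(2)}\big)e_t'(x^{(2)})\\&\ge\frac{\gamma t}{N^2}\Big(d-\frac{\bar d}4\Big)\ge\frac{\gamma t\,d}{2N^2}.\end{aligned}$$

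On such a time interval $d$ is nondecreasing, so $d=\bar d$. The condition $d\ge\bar d/2$ therefore never fails, and the inequality holds on all of $[0,T/2]$.

In both cases, integrate up to time $T/2$ and use $d(T/2)\le1$. The distance between the labels is $h\,d(0)\le d(0)$, which proves the lemma. ∎

### B.3 Proof of Proposition 3.4

Define

$$T_{j+1}=N^{-6}\exp(N^{17}T_j^2)\ \text{ for (P)},\qquad T_{j+1}=NT_j\ \text{ for (H)}.$$

Let $\mathcal H_j$ be the statement that $\hat\nu_t(I_j)\le N^{-4}$ for all $t\le T_j$. By (6), $\mathcal H_1$ holds.

Assume $\mathcal H_j$ for some $j\le k$. Let $Z$ be the set of labels in $\operatorname{spt}\rho$ whose particles lie in $I_{j+1}$ at time $T_j$. By Lemma B.1, only these particles can be in $I_{j+1}$ later.

If $Z$ has at most one point, the flow is starved at all times. This follows from $\mathcal H_j$ before $T_j$, and afterwards from the fact that at most one particle remains. In this case the proof is complete.

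Otherwise, Lemma B.2 and the spread condition give

$$\rho(Z)\le N\exp(-N^{17}T_j^2)\ \text{ for (P)},\qquad\rho(Z)\le N\exp(-N^{18}T_j)\ \text{ for (H)}.\tag{7}$$

Multiplying (7) by the weight bound (6) shows that $\hat\nu_t(I_{j+1})\le N^{-4}$ on $[T_j,T_{j+1}]$. Hence $\mathcal H_{j+1}$ holds.

It remains to treat the case where the second alternative occurs for every $j\le k$. Then $\mathcal H_{k+1}$ holds, so the flow is starved up to time $T_{k+1}$. If $\rho$ has $m$ particles, the last set $Z$ also satisfies $\rho(Z)\ge2/m$.

For (P), we have $T_2\ge2$, and $T_{j+1}\ge2^{T_j}$ whenever $T_j\ge1$. So $T_{k+1}\ge\mathrm{Tow}(k)$. Moreover (7) gives $\rho(Z)\le1/T_{k+1}$, which forces $m>\mathrm{Tow}(k)$.

For (H), $T_{k+1}=N^{k-1}$, which corresponds to an original time $N^{k-1}/(4\sigma)\ge N^k$. Moreover (7) gives $\rho(Z)\le\exp(-N^k)$, which forces $m>\exp(N^k)$. ∎

## C Case studies

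### C.1 Proof of Lemma 4.1

Multiply $g$ by a smooth cutoff to obtain $\tilde g$, equal to $g$ on $[-R-7,R+7]$ and supported in $[-R-8,R+8]$.

On smooth functions whose support is bounded on the left, the map $\varphi\mapsto\sum_{i\ge0}\varphi'(\cdot-\frac12-i)$ is a right inverse of convolution with $\mathbf 1_{[-1/2,1/2]}$, by telescoping. Apply it four times and truncate:

$$q(x)=\mathbf 1_{|x|\le R+9}\sum_{i\ge0}\binom{i+3}3\tilde g^{(4)}(x-2-i).$$

Then $B*q=g$ on $[-R-7,R+7]$. Also $\sigma\|q\|_\infty\le C\sigma R^4\|g\|_{C^4}\le1/4$ if $c_0$ is small enough. Define

$$Y=\sum_{|i|\le R+3}B(\cdot-i)+\sigma\,(B*\hat\nu^*-q).$$

The certificate of $\sigma\hat\nu^*$ is $\eta^*=P-\sigma B*q$, where $P=\sum_{|i|\le R+3}K(\cdot-i)$. By (5), $P$ equals $1$ on $[-R,R]$, lies in $[0,1)$ elsewhere, and vanishes outside $[-R-7,R+7]$. This gives the stated properties of $\eta^*$, and hence the optimality of $\sigma\hat\nu^*$. The claims about $u$ and $B*Y$ follow from $B*Y=\eta^*+\sigma K*\hat\nu^*$. The norm bound follows from the definition of $Y$. ∎

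In both examples, $S$ is exactly the set of spikes. By (2), every minimizer is supported on $S$ and has the same image under $B$. Linear independence of the translates of $B$ then gives uniqueness.

### C.2 Geometric amplitudes: Theorem 3.1 (ii) and (iv)

In this subsection, $M$ is chosen large compared with constants that do not depend on it. We have $\|g\|_{C^4}\le CN^4$, so Lemma 4.1 applies for large $n$. The bound on $\eta^*$ in the theorem follows from $g(x)\ge c\min\{1,\operatorname{dist}(x,S)^2\}$. Note also that $\|f^*\|\le\sum_ja_j\le3M^n$.

Take $k=\lfloor(n-3)/2\rfloor$ and $b_i=3(n+1-2i)+\frac32$. Then $b_1=3(n-1)+\frac32$ and $b_{k+1}>7$. Let $G=K*\hat\nu^*$, so that $u=G-g$ on $[-R,R]$, and $u$ is even there.

*On $[-1,1]$.* Here $g=1$ and $G(x)=M(K(3-x)+K(3+x))$. Hence $u\ge1$ and $1\le u''\le CM$.

*On $[3j-\frac12,3j+\frac52]\cap[1,\infty)$, for $0\le j\le n-1$.* The spike at $3j+3$ lies to the right, at a distance in $[\frac12,\frac72]$. It contributes at least $cM^{j+1}$ to $G'$. Spikes further right contribute nonnegative amounts, and the others contribute at least $-CM^j$. By (3), $g'\le CM^{j+1/2}$ on this interval. Hence $G'>0$ and $u'\ge1$.

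These estimates, together with $u'(0)=0$ and $u\le3M^n$, give Assumption 3.3(ii). At each cliff, $u'(b_i)\ge N\ge12M^n+3$, which gives Assumption 3.3(iii). Assumption 3.3(i) follows from Lemma 4.1.

Suppose that the flow is starved. On the intervals $(2,4)$ and $(-4,-2)$, the function $f_t$ depends only on the mass in $I_{k+1}$. A single Dirac mass cannot contribute to both intervals. So $f_t\le1$ on at least one of them, whereas $f^*\ge M/6$ on both. By (2),

$$\Gamma(t)\ge(M/6-1)^2>1,$$

that is, $J(\nu_t)-J^*>\varepsilon$. Proposition 3.4 now gives part (ii), since $k\ge cn$ and $N^k\ge2^{cn^2}$. Part (iv) is Lemma A.1. ∎

### C.3 Comparable amplitudes: proof of Theorem 3.2

Here $\|g\|_{C^4}\le Cn^{13}$, so Lemma 4.1 applies. Take $k=\lfloor n/10^4\rfloor$ and $b_j=n-4j-\frac12$. By (5),

$$u(x)=1+\frac{x^2+2/3}{n^2}-g(x)\qquad\text{for }|x|\le n-3.$$

For large $n$, this even function satisfies:

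- $\frac12\le u\le3$ on $I_1$;
- $n^{-2}\le u''\le3n^{-2}$ on $[-1,1]$;
- $u'\ge n^{-2}$ on $[1,b_1]$, and $u'(b_j)\ge n$.

The function $f^*$ is at most $2$, is supported in $[-n-2,n+2]$, and is at least $1$ on $[-n+1,n-1]$. Thus $2n-2\le\|f^*\|^2\le8n+16$.

Now replace $y_n$ by $y$, with $\|y-y_n\|\le n^{-30}=\sigma N^{-4}$. By (4), $u$ and its first two derivatives change by at most $4N^{-4}$. The optimal fit $\psi*\nu^*$ is the image of $y$ under a proximal map, which is 1-Lipschitz. The new rescaled fit $f_y^*$ therefore satisfies $\|f_y^*-f^*\|\le N^{-4}$. The estimates above leave room for these changes, so Assumptions 3.3 hold for $y$. By (2),

$$J(0)-J^*=\tfrac12\sigma^2\|f_y^*\|^2\ge n^{-36}.$$

Suppose that the flow is starved. Let $D$ be the interval $\{|x|\le b_{k+1}-2\}$. If $I_{k+1}$ carries a single Dirac mass, remove from $D$ the interval of length $4$ centered at it. In either case $\|f_t\|_{L^2(D)}\le N^{-4}$.

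The part of $\operatorname{spt}f^*$ outside $D$ has length at most $8k+21$. It therefore carries at most $4(8k+21)\le0.002\,\|f^*\|^2$ of the squared norm of $f^*$. Hence, for large $n$,

$$2\Gamma(t)\ge\|f_t-f_y^*\|^2\ge\big(\sqrt{0.998}\,\|f^*\|-2N^{-4}\big)^2\ge0.99\,\|f_y^*\|^2.$$

Proposition 3.4 and Lemma A.1 complete the proof. ∎

## D Convergence to the global minimizer

We prove Theorem 3.1 (i) and (iii). The argument combines the trapping and separation ideas of [1, App. C] with an averaging step of mirror-descent type, as used in [2].

In the example of Section 4.1, the quantities $\gamma$, $1/h$, $1/z_0$, $\|e_t\|_{C^2}$ and the total mass of $\hat\nu_t$ are at most $N^C$, uniformly in time. For the last two, use $J(\nu_t)\le J(\nu_0)$ and (4). Let $\alpha=2$ for (P) and $\alpha=1$ for (H).

**Lemma D.1 (Halving the error).** *There is $Q=N^C$ with the following property. Suppose that $2\Gamma(t_0)\le E^2$ with $E>0$, and set*

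$$\bar E=\min\{E,1\},\qquad L=\exp\big(Q(1+t_0)^\alpha\big).$$

*Let $\rho$ be uniform, or a regular grid with $m\ge L/\bar E$. Then $2\Gamma(t_1)\le(E/2)^2$, where*

$$t_1=t_0+\bar E^{-3}L\ \text{ for (P)},\qquad t_1=t_0+\bar E^{-3}\log L\ \text{ for (H)}.$$

*Proof.* For $t\ge t_0$, (2) gives $\|f_t-f^*\|\le E$. By (4),

$$|e_t-e^*|\le E,\qquad|e_t'-(e^*)'|\le2E.\tag{8}$$

**Step (i): strong wells are traps.** Let $\mathcal J=\{j:S_j\ge3E\}$. For $j\in\mathcal J$, let

$$r_j=3E/S_j^2\le1/S_j,\qquad W_j=[x_j-r_j,\,x_j+r_j].$$

On $W_j$ we have $e^*(x)=-\frac12S_j^2(x-x_j)^2$, so $(e^*)'=\mp3E$ at $x_j\pm r_j$. By (8), the field points into $W_j$ near both endpoints for all $t\ge t_0$. A particle in $W_j$ at time $t_0$ thus stays there. Also $|e_t'|\le5E$ on $W_j$, so

$$e_t(x_j)\le e_t(x)+15E^2/S_j^2\qquad\text{for }x\in W_j.\tag{9}$$

**Step (ii): every trap contains particles.** Given the fields $e_t$, solve the equations of motion for every label $\xi\in\Theta$, including those outside $\operatorname{spt}\rho$.

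The map $\xi\mapsto x(t_0)$ is Lipschitz with constant $\exp(N^C(1+t_0)^\alpha)$. For (H), this is Grönwall's lemma. For (P), apply Grönwall's lemma to the squared distance between two solutions $(z,x)$. Here we use that $z\le N^Ct$, and that the constraint $z\ge0$ can only decrease this distance.

This map of circles is homotopic to $\xi\mapsto\xi/h$, so it is onto. Some label is therefore sent to $x_j$, and an arc around that label is sent into $W_j$.

Let $Z_j$ be the set of labels whose particles lie in $W_j$ at time $t_0$. We have $r_j\ge EN^{-C}$, and an arc of length $\ell$ has $\rho$-measure at least $\ell-1/m$. If $Q$ is large enough, it follows that

$$\rho(Z_j)\ge\bar E/L_0,\qquad L_0=\exp\big(N^C(1+t_0)^\alpha\big),$$

where the constant in $L_0$ does not depend on $Q$. The total mass is at most $N^C$. So there is a label in $Z_j$ whose trajectory $(z^{(j)},x^{(j)})$ satisfies

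$$z^{(j)}(t_1)\le N^CL_0/\bar E.\tag{10}$$

**Step (iii): averaging.** By convexity of $J$ on nonnegative measures,

$$\Gamma(t)\le\sum_ja_je_t(x_j)-\int e_t\,d\hat\nu_t.$$

For $j\notin\mathcal J$ we have $a_j<3E/\sqrt M$, and $e_t(x_j)\le E$ by (8). Since the $a_j$ grow geometrically, these indices contribute at most $12E^2/\sqrt M$. The errors in (9) contribute at most $15E^2\sum_ja_j/S_j^2\le60E^2/M^2$. For $M$ large, we obtain

$$\Gamma(t)\le\frac{E^2}{16}+\sum_{j\in\mathcal J}a_j\,e_t\big(x^{(j)}(t)\big)-\int e_t\,d\hat\nu_t.$$

Suppose, for a contradiction, that $\Gamma(t_1)>E^2/8$. Since $\Gamma$ is nonincreasing, integration gives

$$\frac{E^2}{16}(t_1-t_0)\le\sum_{j\in\mathcal J}a_j\int_{t_0}^{t_1}e_t\big(x^{(j)}(t)\big)\,dt-\int_{t_0}^{t_1}\!\!\int e_t\,d\hat\nu_t\,dt.\tag{11}$$

For (P), we have $e_t(x)\le\dot z$ and $\int e_t\,d\hat\nu_t=\frac d{dt}\frac12\int z^2d\rho$. By (10), the right side of (11) is at most

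$$N^C\big(L_0/\bar E+t_0^2\big).$$

For (H), we have $e_t(x)=\frac d{dt}\log z$ and $\int e_t\,d\hat\nu_t=\frac d{dt}\int z\,d\rho$. Moreover $\log z(t_0)\ge-N^C(1+t_0)$. By (10), the right side of (11) is at most

$$N^C\big(1+t_0+\log(L_0/\bar E)\big).$$

In both cases this contradicts the definition of $t_1$, once the exponent in $Q$ is large enough. ∎

**Proof of Theorem 3.1 (i).** By Lemma B.1, we may start from $t_0=0$ and $E=2N$. For uniform $\rho$, Lemma D.1 can be iterated indefinitely, so $\Gamma(t)\to0$. The measures $\nu_t$ are nonnegative with bounded mass, and $J$ is weakly continuous on nonnegative measures. Every weak limit point is therefore a minimizer, and hence equals $\nu^*$. ∎

**Proof of Theorem 3.1 (iii).** After $p=\lceil\log_2(2N)\rceil=O(n)$ applications of Lemma D.1, we reach $2\Gamma\le1$, so $J(\nu_t)-J^*\le\varepsilon$. Each of these applications has $\bar E=1$. Let $0=t_0<\dots<t_p$ be the successive times, and set $\tau_i=Q(1+t_i)$.

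For (P),

$$\tau_{i+1}\le2\tau_i\exp(\tau_i^2)\le2^{2^{\tau_i}},\qquad\tau_0=2^{O(n)}.$$

Step $i$ needs at most $\exp(\tau_i^2)$ particles. The final time and all these particle requirements are thus at most $\mathrm{Tow}(Cn)$.

For (H), $\tau_{i+1}=(1+Q)\tau_i$, so $\tau_p\le2^{Cn^2}$. Step $i$ needs at most $\exp(\tau_i)\le2^{2^{Cn^2}}$ particles. Returning to the original time multiplies $t_p$ by $1/(4\sigma)=2^{O(n)}$, which preserves the bound. ∎
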